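# Improving Pareto UCB1\* by Learning the Least Noisy Mixture of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto regret in the Multi-Objective Multi-Armed Bandit (MO-MAB) with i.i.d. rewards in $[0,1]^N$. The regret bound of Pareto UCB1\* charges $8\ln(T\sqrt[4]{N})/\Delta$ to an arm with gap $\Delta$. We give an anytime algorithm, Mixture UCB, whose charge is $O(\sigma^2\ln T/\Delta)$ plus a term that is polylogarithmic in $N$ and $T$, uniformly in $\Delta$. Here $\sigma^2$ is the smallest worst-arm variance of a convex combination of the objectives. It can be of order $1/N$ even when every objective, and their average, has constant variance. The covariances are unknown and may differ between arms. For $T$ above a universal constant, the guarantee is also smaller than that of Pareto UCB1\* on every instance. For small gaps and consistent policies, the term in $\sigma^2$ is optimal up to a constant. With two arms and $512T\le N\le2^{\sqrt T}$, regret of order $\sqrt{\ln N\ln T}$ is unavoidable even when $\sigma=0$. The algorithm does not balance its plays among the optimal arms.

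## 1 Multi-Objective Multi-Armed Bandit

An instance of the MO-MAB [1] consists of arms $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, and $N$ objectives. The $s$-th play of arm $k$ returns $\boldsymbol x_{k,s}\in[0,1]^N$, drawn from an unknown distribution $\nu_k$ with mean $\boldsymbol\mu_k$ and covariance matrix $\Sigma_k$. The reward vectors are mutually independent. The coordinates of one vector may depend on each other arbitrarily.

The gap of arm $k$ is
$$\Delta_k=\max_{j\in\mathcal K}\ \min_{1\le i\le N}(\mu_{j,i}-\mu_{k,i}),$$
and $k^*$ denotes an arm attaining the maximum. The optimal set $\mathcal K^*=\{k:\Delta_k=0\}$ consists of the arms that no other arm exceeds in every objective. One arm is played in each episode. If $n_k(T)$ counts the plays of $k$ in the first $T$ episodes, the expected regret is
$$\mathbb E[R(T)]=\sum_{k\notin\mathcal K^*}\Delta_k\,\mathbb E[n_k(T)].\tag{1}$$

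Let $\mathcal W$ be the probability simplex in $\mathbb R^N$. Domination is visible in every mixture of the objectives:
$$\boldsymbol w\cdot(\boldsymbol\mu_{k^*}-\boldsymbol\mu_k)\ge\Delta_k\qquad\text{for all }\boldsymbol w\in\mathcal W.\tag{2}$$
The player may therefore compare the arms through whichever mixture is least noisy. We measure the noise by
$$\sigma_k^2(\boldsymbol w)=\boldsymbol w^\top\Sigma_k\boldsymbol w,\qquad \sigma^2=\min_{\boldsymbol w\in\mathcal W}\max_{k\in\mathcal K}\sigma_k^2(\boldsymbol w)\le\frac14,\tag{3}$$
and write $\boldsymbol w^*$ for a minimizer. Throughout, $C$ and $c$ are positive universal constants whose values may change from line to line.

## 2 Pareto UCB1\* and Later Bounds

Drugan and Nowé [1] extended UCB1 [2] to vector rewards. Durand, Bordet and Gagné [3] sharpened their analysis by comparing each arm $k$ with $k^*$ alone. Their Pareto UCB1\* has the bound
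$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{8\ln T+2\ln N}{\Delta_k}+\Big(1+\frac{\pi^2}3\Big)\sum_{k\notin\mathcal K^*}\Delta_k.\tag{4}$$

Xu and Klabjan [4] related Pareto regret to the regret in a single objective. Guan and Xu [5] search for the objective in which the best arm has the largest lead $g^\dagger$ over the second best. For a known horizon and $g^\dagger>0$, with $\Delta_{\max}=\max_k\Delta_k$, they obtain
$$\mathbb E[R(T)]\le\frac{64K\ln T}{g^\dagger}+K\Delta_{\max}\Big(1+\frac{2N}{T^2}\Big).\tag{5}$$
Their matching lower bound uses identical objectives, for which mixing removes no noise.

For weights $\boldsymbol w$ fixed in advance, one can run UCB-V [6] on $\boldsymbol w\cdot\boldsymbol x$. By Equation 2, the regret is $O(\sum_{k\notin\mathcal K^*}(\sigma_k^2(\boldsymbol w)/\Delta_k+1)\ln T)$. Izri, Groz and Maniu [7] study such fixed scalarizations using the smaller of a Hoeffding and a Bernstein bonus, a device that we also use. Bandits with control variates [8] reduce variance too, using auxiliary observations whose means are known.

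These bounds can all miss a factor of $N$. Let the objectives be Bernoulli, with mean $1/2$ for arm 1 and $1/2-\Delta$ for the other arms, where $\Delta\le1/4$ and $N$ is even. In every arm, let the same unknown half of the objectives be independent, and let the other half be copies of one further independent variable. Equations 4 and 5 are then at least of order $K\ln T/\Delta$. So is the bound for any fixed $\boldsymbol w$, if the copies occupy its heavier half. Yet $\sigma^2\le1/(2N)$.

To exploit this, the player must learn $\boldsymbol w^*$. Two difficulties arise. Learned weights depend on the data, so confidence bounds for fixed weights no longer apply. Also, an arm dismissed under one mixture may be the best under the next, so its old data must remain usable.

## 3 Mixture UCB

Mixture UCB plays in blocks, each of which doubles the count of one arm. The first episode of a block is a *decision time*. At such a time, each arm $j$ has been played $2h_j$ times, with $h_j\in\{2,4,8,\dots\}$. Its rewards are split into a training list $\mathcal A_{j,h_j}$ and a holdout list $\mathcal B_{j,h_j}$, where
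$$\mathcal A_{j,h}=(\boldsymbol x_{j,1},\dots,\boldsymbol x_{j,h}),\qquad\mathcal B_{j,h}=(\boldsymbol x_{j,h+1},\dots,\boldsymbol x_{j,2h}).$$

For a list $\mathcal B=(\boldsymbol y_1,\dots,\boldsymbol y_h)$ with mean $\bar{\mathcal B}$, and for $L_t=\ln(t\ln^3t)$, put
$$D(\mathcal B,\boldsymbol w)=\Big(\frac1h\sum_{s=1}^{h/2}\big(\boldsymbol w\cdot(\boldsymbol y_{2s}-\boldsymbol y_{2s-1})\big)^2\Big)^{1/2},$$
$$u(\mathcal B,\boldsymbol w,t)=\boldsymbol w\cdot\bar{\mathcal B}+\min\Big\{\sqrt{\frac{L_t}{2h}},\ D(\mathcal B,\boldsymbol w)\sqrt{\frac{2L_t}h}+\frac{7L_t}{3h}\Big\}.$$

**Algorithm 1** Mixture UCB

1. Play every arm four times. Set $h_j=2$ for all $j$, and $t=4K+1$.
2. Let $\boldsymbol w(t)$ be the minimizer of least Euclidean norm, over $\mathcal W$, of
$$\max_{j\in\mathcal K}\Big\{D(\mathcal A_{j,h_j},\boldsymbol w)-\sqrt{10\ln t/h_j}\Big\}.$$
3. Compute $u_j(t)=u(\mathcal B_{j,h_j},\boldsymbol w(t),t)$ for all $j$. Select the lowest-numbered arm $k$ that maximizes $u_k(t)$.
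4. Play $k$ for $2h_k$ episodes, add $2h_k$ to $t$, double $h_k$, and return to step 2.

Step 2 is a second-order cone program, solved at most $K\log_2T$ times in $T$ episodes. The algorithm needs neither $T$ nor $\sigma$.

**Theorem 1.** *Consider any instance with rewards in $[0,1]^N$, and let $T>4K$. Define*
$$\ell_T=2\Big(\sqrt{L_T}+\sqrt{\ln(9K\log_2^2T)}\Big)^2,\qquad\lambda_k=\ln\min\Big\{T,\frac{6\ln T}{\Delta_k^2}\Big\}.$$
*Then Mixture UCB satisfies*
$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\min\Big\{\frac{\ell_T}{\Delta_k},\ \frac{8\sigma^2\ell_T}{\Delta_k}+C\ln T+C\lambda_k\sqrt{\ln N\ln T}\Big\}+11\sum_{k\notin\mathcal K^*}\Delta_k.$$

Here $\ell_T\le24\ln T$, and $\ell_T=(2+o(1))\ln T$ for fixed $K$. The first branch is thus free of $N$ and has leading constant 2 in place of 8. The second branch is the main improvement. In the example of Section 2, with $\Delta\le1/N$ and $T$ large, it is $O(K\ln T/(N\Delta))$, which gains a factor of order $N$ over every bound listed there.

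**Corollary 1.** *On every instance, for $T>4K$, Mixture UCB satisfies*
$$\mathbb E[R(T)]\le\sigma\sqrt{8KT\ell_T}+CK\big(\ln T+\sqrt{\ln N}\,\ln^{3/2}T\big).$$
*Moreover, there is a universal $T_0$ such that, for all $T\ge T_0$, all $K$ and $N$, and every instance,*
$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{7\ln T+2\ln N}{\Delta_k}.$$

**Fact 1** (Hoeffding, Bernstein and Chernoff bounds [9, Chapter 2])**.** *Let $\bar y$ be the average of $m$ i.i.d. variables in $[0,1]$ with mean $a$ and variance $v$. For $x>0$, each of the following holds with probability at least $1-e^{-x}$, separately for each sign:*
$$\pm(\bar y-a)\le\sqrt{\frac x{2m}},\qquad\pm(\bar y-a)\le\sqrt{\frac{2vx}m}+\frac x{3m},\qquad a-\bar y\le\sqrt{\frac{2ax}m}.$$

Since $v\le a$, the last two bounds give $\pm(\sqrt{\bar y}-\sqrt a)\le\sqrt{2x/m}$. Let $\mathcal B$ consist of $h$ independent rewards of arm $j$, and fix $\boldsymbol w$. The $h/2$ squares in $D(\mathcal B,\boldsymbol w)$ lie in $[0,1]$ and have mean $2\sigma_j^2(\boldsymbol w)$. Hence, for each sign, with probability at least $1-e^{-x}$,
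$$\pm\big(D(\mathcal B,\boldsymbol w)-\sigma_j(\boldsymbol w)\big)\le\sqrt{2x/h}.\tag{6}$$
Combining this with the first two bounds of Fact 1 at $x=L_t$ gives, for fixed $\boldsymbol w$ and $t$,
$$\mathbb P\big[u(\mathcal B,\boldsymbol w,t)<\boldsymbol w\cdot\boldsymbol\mu_j\big]\le\frac3{t\ln^3t}.\tag{7}$$

**Definition 1** (Frozen run)**.** *For an arm $j$ and $h\in\{2,4,\dots\}$, the $(j,h)$-frozen run is Algorithm 1 applied to the same reward sequences, with one change: once $h_j=h$, arm $j$ is omitted from step 3. It still takes part in step 2.*

The next lemma shows that a holdout does not influence the weights until its arm is selected, at which point the holdout is replaced. The principle comes from adaptive data analysis [10, 11].

**Lemma 1.** *The decision times, weights and selections of the $(j,h)$-frozen run are jointly independent of $\mathcal B_{j,h}$. If $h_j=h$ at a decision time $t$ of the true run, then $t$ is a decision time of the frozen run, with the same $\boldsymbol w(t)$. If the true run then selects $k\ne j$, the frozen run also selects $k$.*

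*Proof.* While $h_j<h$, decisions use only the first $2h_j\le h$ rewards of $j$. Once $h_j=h$, the list $\mathcal B_{j,h}$ enters only $u_j$, which the frozen run ignores, and $h_j$ never increases again in that run. The frozen run is therefore a function of the rewards outside $\mathcal B_{j,h}$.

For the other claims, use induction over the decision times before $t$. If $h_j<h$ at such a time, both runs apply the same rule. If $h_j=h$, the true run does not select $j$, because $h_j$ still equals $h$ at time $t$. Omitting an unselected arm does not change the selection. The same observation applies at $t$ when $k\neq j$ is selected. ∎

We also need the training lists to control the variance of all mixtures at once. The following is an optimistic-rate inequality of the kind proved by Srebro, Sridharan and Tewari [12]. We derive it directly, using the sampling argument of Schapire et al. [13].

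**Lemma 2.** *Fix $j$, an even $h\ge2$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\boldsymbol w\in\mathcal W$ satisfies*
$$\sigma_j^2(\boldsymbol w)\le2D(\mathcal A_{j,h},\boldsymbol w)^2+C\,\frac{\ln N\ln^2h+\ln(h/\delta)}h.$$

*Proof.* Consider the $m=h/2$ differences $\boldsymbol x_{j,2r}-\boldsymbol x_{j,2r-1}\in[-1,1]^N$. Let $P$ be their common law and $\hat P$ their empirical law, and use the same symbols for expectations. Then $P(\boldsymbol w\cdot\boldsymbol z)^2=2\sigma_j^2(\boldsymbol w)$ and $\hat P(\boldsymbol w\cdot\boldsymbol z)^2=2D(\mathcal A_{j,h},\boldsymbol w)^2$.

Let $\rho=1.1$ and $S=\{\rho^{-r}:r=0,\dots,\lceil\log_\rho h\rceil\}$. For $s\in S$, set
$$d_s=\lceil200\ln(2h)/s^2\rceil,\qquad x_s=d_s\ln N+\ln(|S|/\delta).$$
For a tuple $I\in\{1,\dots,N\}^{d_s}$, let $f_I(\boldsymbol z)$ be the average of the coordinates listed in $I$. Apply the last bound of Fact 1, together with $\sqrt{2ax/m}\le a/11+11x/(2m)$. By a union bound, with probability at least $1-\delta$, all $s$ and $I$ satisfy
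$$P(|f_I|>\rho s)\le\rho\,\hat P(|f_I|>\rho s)+14x_s/h.\tag{8}$$

Work on this event and fix any $\boldsymbol w$. Draw the entries of $I$ independently from $\boldsymbol w$. For every $\boldsymbol z$, Hoeffding's inequality gives $\mathbb P_I[|f_I(\boldsymbol z)-\boldsymbol w\cdot\boldsymbol z|\ge s/10]\le1/h$. Therefore
$$\mathbf 1\{|\boldsymbol w\cdot\boldsymbol z|>\rho^2s\}-\frac1h\le\mathbb P_I\big[|f_I(\boldsymbol z)|>\rho s\big]\le\mathbf 1\{|\boldsymbol w\cdot\boldsymbol z|>s\}+\frac1h.$$
Averaging Equation 8 over $I$ yields
$$P(|\boldsymbol w\cdot\boldsymbol z|>\rho^2s)\le\rho\,\hat P(|\boldsymbol w\cdot\boldsymbol z|>s)+(3+14x_s)/h.\tag{9}$$

For $y\in[0,1]$, telescoping shows that
$$\frac{y^2}{\rho^2}-\frac1{h^2}\le\sum_{s\in S}\Big(s^2-\frac{s^2}{\rho^2}\Big)\mathbf 1\{y>s\}\le y^2.$$
Multiply Equation 9 by $s^2-s^2/\rho^2$ and sum over $s$. This gives
$$\rho^{-6}P(\boldsymbol w\cdot\boldsymbol z)^2-h^{-2}\le\rho\,\hat P(\boldsymbol w\cdot\boldsymbol z)^2+\frac1h\sum_{s\in S}s^2(3+14x_s).$$
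The lemma follows from $\rho^7<2$, $|S|\le C\ln h$, $\sum_ss^2\le C$ and $\sum_ss^2d_s\le C\ln^2h$. ∎

*Proof of Theorem 1.* Fix $k\notin\mathcal K^*$. Call a decision time $t$ *faulty* if at least one of the following holds:

- (F1) $u_{k^*}(t)<\boldsymbol w(t)\cdot\boldsymbol\mu_{k^*}$;
- (F2) $D(\mathcal A_{j,h_j},\boldsymbol w^*)>\sigma+\sqrt{10\ln t/h_j}$ for some arm $j$.

**Plays after faulty decisions.** Every decision time satisfies $t\ge9$, and its block has fewer than $t$ episodes. At time $t$ there are at most $t^2$ possible pairs $(j,h_j)$. By Equation 6, each satisfies the inequality in (F2) with probability at most $t^{-5}$. The expected total length of the blocks started under (F2) is thus at most $\sum_{t\ge9}t^{-2}\le1/8$.

For (F1), fix an episode $\tau>4K$ and a value $h$. Let $t'>\tau/2$ and $\boldsymbol w'$ be the decision time and the weights of the block containing $\tau$ in the $(k^*,h)$-frozen run. Suppose that, in the true run, $\tau$ lies in a block of arm $k$ started under (F1) with $h_{k^*}=h$. By Lemma 1, both runs share this block, so
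$$u(\mathcal B_{k^*,h},\boldsymbol w',t')<\boldsymbol w'\cdot\boldsymbol\mu_{k^*}.$$
The pair $(t',\boldsymbol w')$ is independent of $\mathcal B_{k^*,h}$, so Equation 7 bounds the probability of this event. At most $\log_2(\tau/2)$ values of $h$ are possible. The expected number of such episodes is at most
$$\sum_{\tau\ge9}\frac{3\log_2(\tau/2)}{(\tau/2)\ln^3(\tau/2)}\le\frac6{\ln2}\int_8^\infty\frac{d\tau}{\tau\ln^2(\tau/2)}=\frac6{\ln2\,\ln4}<6.3.$$

Let $H$ be the value of $h_k$ at the last non-faulty decision time $t\le T$ at which $k$ is selected, with $H=0$ if there is none. That block brings the count of $k$ to $4H$. All later plays of $k$ up to $T$ follow faulty decisions. Including the four initial plays,
$$\mathbb E[n_k(T)]\le4\,\mathbb E[H]+11.\tag{10}$$

**First branch.** Let $Y$ be the smallest $y\ge0$ such that, at every decision time $t\le T$, with $h=h_k$ and $\boldsymbol w=\boldsymbol w(t)$,
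$$\begin{aligned}
\boldsymbol w\cdot(\bar{\mathcal B}_{k,h}-\boldsymbol\mu_k)&\le\sqrt{y/(2h)},\\
\boldsymbol w\cdot(\bar{\mathcal B}_{k,h}-\boldsymbol\mu_k)&\le\sigma_k(\boldsymbol w)\sqrt{2y/h}+y/(3h),\\
D(\mathcal B_{k,h},\boldsymbol w)&\le\sigma_k(\boldsymbol w)+\sqrt{2y/h}.
\end{aligned}\tag{11}$$
There are at most $\log_2T$ values of $h$. For each, Lemma 1 places the relevant weights among those of the $(k,h)$-frozen run up to $T$. These number at most $K\log_2T$ and are independent of $\mathcal B_{k,h}$. Fact 1 and Equation 6 give
$$\mathbb P[Y>y]\le3K(\log_2^2T)\,e^{-y}.$$
Hence $\mathbb E[Y]\le\ln(9K\log_2^2T)$. Since $3K\log_2^2T\le T^2$, we also have $\mathbb P[Y>3\ln T]\le1/T$. Put $Z=(\sqrt Y+\sqrt{L_T})^2$. Jensen's inequality gives $\mathbb E[Z]\le\ell_T/2$.

Suppose $H>0$. Let $t$ be the decision time defining $H$, and let $\boldsymbol w=\boldsymbol w(t)$. Arm $k$ is selected and (F1) fails, so Equation 2 gives
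$$u_k(t)\ge u_{k^*}(t)\ge\boldsymbol w\cdot\boldsymbol\mu_{k^*}\ge\boldsymbol w\cdot\boldsymbol\mu_k+\Delta_k.\tag{12}$$
The first bonus in $u$ and the first line of Equation 11 imply $\Delta_k\le\sqrt{Z/(2H)}$. Thus, in all cases,
$$H\le Z/(2\Delta_k^2).\tag{13}$$
It follows that $4\Delta_k\mathbb E[H]\le\ell_T/\Delta_k$.

**Second branch.** Let $G$ be the event that $Y\le3\ln T$ and that the conclusion of Lemma 2 holds for arm $k$, with $\delta=T^{-2}$, for all $h\in\{2,4,8,\dots\}$ up to $T$. Then $\mathbb P[G^c]\le2/T$, and so $\mathbb E[H\mathbf 1_{G^c}]\le2$.

Work on $G$ with $H>0$. Since $L_T\le3\ln T$, we have $Z\le12\ln T$. Equation 13 and $H\le T$ then give $\ln H\le\lambda_k$. Because (F2) fails at $t$, the function minimized in step 2 is at most $\sigma$ at $\boldsymbol w^*$, and hence also at $\boldsymbol w$. In particular,
$$D(\mathcal A_{k,H},\boldsymbol w)\le\sigma+\sqrt{10\ln T/H}.$$
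Lemma 2 turns this into
$$\sigma_k(\boldsymbol w)\le\sqrt2\,\sigma+C\,\frac{\sqrt{\ln T}+\lambda_k\sqrt{\ln N}}{\sqrt H}.$$
Now use Equation 12 with the second bonus and the last two lines of Equation 11:
$$\Delta_k\le\sigma_k(\boldsymbol w)\sqrt{\frac{2Z}H}+\frac{C\ln T}H\le2\sigma\sqrt{\frac ZH}+\frac bH,\qquad b=C\big(\ln T+\lambda_k\sqrt{\ln N\ln T}\big).$$
Multiply by $H$ and use $2\sigma\sqrt{ZH}\le H\Delta_k/2+2\sigma^2Z/\Delta_k$. This gives $H\Delta_k\le4\sigma^2Z/\Delta_k+2b$. Taking expectations,
$$4\Delta_k\mathbb E[H]\le\frac{8\sigma^2\ell_T}{\Delta_k}+8b+8.$$
Inserting the two branches into Equations 10 and 1 proves the theorem. ∎

*Proof of Corollary 1.* Let $r_k=\Delta_k\mathbb E[n_k(T)]$, $a=8\sigma^2\ell_T$ and $b'=C(\ln T+\sqrt{\ln N}\ln^{3/2}T)$. The preceding proof shows that $r_k\le a/\Delta_k+b'$ for $k\notin\mathcal K^*$. Hence $r_k^2\le a\,\mathbb E[n_k(T)]+b'r_k$, and so $r_k\le\sqrt{a\,\mathbb E[n_k(T)]}+b'$. The Cauchy–Schwarz inequality gives the first claim.

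The second claim is immediate if $T\le4K$, since then $n_k(T)\le4$. Otherwise, define $Y_0$ like $Y$ but from the first line of Equation 11 alone. Equation 13 remains valid with $Y_0$ in place of $Y$. For each $h$, we may take the union bound over at most $T$ frozen weights. We may instead take it over the $N$ coordinates, which control all mixtures. Thus
$$\mathbb P[Y_0>y]\le\min\{N,T\}(\log_2T)\,e^{-y}\le\sqrt{NT}\,(\log_2T)\,e^{-y}.$$
It follows that
$$4\Delta_k^2\mathbb E[H]\le4\mathbb E[Y_0]+4L_T\le6\ln T+2\ln N+C\ln\ln T.$$
Equation 10 gives the claim once $\ln T\ge C\ln\ln T+11$. ∎

## 4 Lower Bounds

We now examine the terms of the second branch, using changes of measure in the manner of Lai and Robbins [14]. A policy is *consistent* on a family of instances if $\mathbb E[R(T)]=o(T^a)$ for every $a>0$ and every instance in the family.

**Fact 2** (Change of measure)**.** *For any policy, the laws $\mathbb P,\mathbb P'$ of the first $T$ episodes under instances $(\nu_k)$ and $(\nu'_k)$ satisfy $\mathrm{KL}(\mathbb P,\mathbb P')=\sum_k\mathbb E[n_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')$* [15, Lemma 15.1]. *For any two laws with divergence $\kappa$, any event $A$, and any $f$ with values in $[0,1]$,*
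$$\kappa\ge\mathbb P[A]\ln\frac1{\mathbb P'[A]}-\ln2,\qquad\Big|\sqrt{\mathbb E[f]}-\sqrt{\mathbb E'[f]}\Big|\le\sqrt\kappa.$$

The first inequality follows from data processing. The second follows from the triangle inequality in $L^2$ and the Hellinger bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\kappa$.

**Definition 2** (Tilt)**.** *Let $\nu$ be a distribution on $[0,1]^N$ with mean $\boldsymbol\mu$ and covariance $\Sigma$. For $|\theta|\le1/2$, its tilt $\nu^\theta$ along $\boldsymbol w\in\mathcal W$ has density $1+\theta\,\boldsymbol w\cdot(\boldsymbol x-\boldsymbol\mu)$ with respect to $\nu$.*

The tilt has mean $\boldsymbol\mu+\theta\Sigma\boldsymbol w$. Its density lies in $[1/2,3/2]$, so its covariance lies between $\Sigma/2$ and $3\Sigma/2$ in the semidefinite order. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(\nu^\theta,\nu^{\theta'})\le\frac{(\theta-\theta')^2\,\boldsymbol w^\top\Sigma\boldsymbol w}{1-|\theta'|}.\tag{14}$$

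**Theorem 2.** *Let $\nu$ be any distribution on $[0,1]^N$ with $v=\min_{\boldsymbol w\in\mathcal W}\boldsymbol w^\top\Sigma\boldsymbol w>0$. Let $\mathcal F$ be the family of instances whose arms are tilts of $\nu$ along a fixed minimizer. Every instance in $\mathcal F$ has $v/2\le\sigma^2\le3v/2$.*

*(a) Given $\Delta_1=0$ and $\Delta_2,\dots,\Delta_K\in(0,v/2]$, there is an instance in $\mathcal F$ with these gaps on which every policy consistent on $\mathcal F$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\ge\sum_{k\ge2}\frac v{\Delta_k}.$$

*(b) If $T\ge K/v$, every policy has $\mathbb E[R(T)]\ge\sqrt{vKT}/40$ on some instance in $\mathcal F$.*

*Proof.* The range of $\sigma^2$ follows from the covariance comparison above. First-order optimality of the minimizer $\boldsymbol w$ gives $\min_i(\Sigma\boldsymbol w)_i=v$. Tilts $\theta_1,\dots,\theta_K$ therefore produce the gaps $v(\max_j\theta_j-\theta_k)$.

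For (a), take $\theta_k=-\Delta_k/v$. Fix $k\ge2$ and form an alternative by changing $\theta_k$ to a small $\varepsilon>0$. Let $A=\{n_k(T)\le T/2\}$. Consistency and Markov's inequality give $\mathbb P[A]\to1$ and $\mathbb P'[A]=o(T^{a-1})$ for all $a>0$. By Fact 2 and Equation 14,
$$\liminf_{T\to\infty}\frac{\mathbb E[n_k(T)]}{\ln T}\ge\frac1{\mathrm{KL}(\nu^{\theta_k},\nu^\varepsilon)}\ge\frac{1-\varepsilon}{v(\Delta_k/v+\varepsilon)^2}.$$
Let $\varepsilon\to0$, multiply by $\Delta_k$, and sum over $k$.

For (b), start with all tilts zero, and choose $k$ with $\mathbb E[n_k(T)]\le T/K$. Change its tilt to $\theta=\frac1{10}\sqrt{K/(vT)}$. Then $\kappa\le2v\theta^2T/K=1/50$. Fact 2 with $f=n_k(T)/T$ gives
$$\mathbb E'[f]\le\big(\sqrt{1/2}+\sqrt{1/50}\big)^2<3/4.$$
Every other arm now has gap $v\theta$, so the regret is at least $v\theta T/4$. ∎

When the covariances differ between arms, one might hope to use a separate mixture for each arm, exchanging the minimum and maximum in Equation 3. The next result rules this out. For fixed $K$ and $N$ and large $T$, it matches Corollary 1 up to a factor of order $\sqrt{\ln T}$.

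**Theorem 3.** *Let $\Sigma_1,\dots,\Sigma_K$ be the covariances of any centered distributions on $[-1/4,1/4]^N$, and define $\sigma$ by Equation 3. If $\sigma>0$ and $T\ge1/\sigma^2$, every policy has*
$$\mathbb E[R(T)]\ge\frac{\sigma\sqrt T}{12K^2}$$
*on some instance in which each arm $k$ has covariance between $\Sigma_k/2$ and $3\Sigma_k/2$.*

*Proof.* By the minimax theorem, there is a probability vector $(p_k)$ such that $\boldsymbol w^*$ minimizes $\sum_kp_k\boldsymbol w^\top\Sigma_k\boldsymbol w$ over $\mathcal W$, with value $\sigma^2$. Let $\boldsymbol q_k=p_k\Sigma_k\boldsymbol w^*$ and $\boldsymbol q=\sum_k\boldsymbol q_k$. By first-order optimality, every coordinate of $\boldsymbol q$ is at least $\sigma^2$.

Set $\varepsilon=1/(\sigma\sqrt{8T})\le1/2$. Translate the given distributions so that their means are
$$\boldsymbol\mu_1=(1/2,\dots,1/2),\qquad\boldsymbol\mu_{k+1}=\boldsymbol\mu_k+\varepsilon(\boldsymbol q/K-\boldsymbol q_k).$$
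The increments sum to zero, so the recursion holds cyclically, with $K+1$ read as $1$. The entries of each $\Sigma_k$ are at most $1/16$ in absolute value. Hence all means are within $\varepsilon/8$ of $1/2$, and all rewards lie in $[0,1]^N$.

Choose $k$ such that $f=n_k(T)/T$ has $\mathbb E[f]\ge1/K$. Tilt this arm along $\boldsymbol w^*$ by $-\varepsilon p_k$. Its mean becomes $\boldsymbol\mu_{k+1}-\varepsilon\boldsymbol q/K$, so its gap is at least $\varepsilon\sigma^2/K$. Equation 14 gives $\kappa\le2\varepsilon^2\sigma^2T\,\mathbb E[f]=\mathbb E[f]/4$. Fact 2 then gives $\mathbb E'[f]\ge1/(4K)$. The regret is at least $T\varepsilon\sigma^2/(4K^2)\ge\sigma\sqrt T/(12K^2)$. ∎

The remaining two terms of the second branch do not vanish with $\sigma$. Neither can be dropped.

**Theorem 4.** *(a) There is an instance with $\sigma=0$ on which every policy that is consistent on all instances satisfies $\liminf_{T\to\infty}\mathbb E[R(T)]/\ln T\ge(K-1)/2$.*

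*(b) If $K=2$ and $512T\le N\le2^{\sqrt T}$, every policy has $\mathbb E[R(T)]\ge c\sqrt{\ln N\ln T}$ on some instance with $\sigma=0$.*

*Proof.* For (a), let arm 1 always return $1/2$ in every objective, and let the other arms always return $1/2-\Delta$, where $0<\Delta\le1/2$. In the alternative, arm $k\ge2$ returns the all-ones vector with probability $p>2\Delta/(1+2\Delta)$ and is otherwise unchanged. It then dominates all other arms. The divergence per play is $-\ln(1-p)$, with infimum $\ln(1+2\Delta)\le2\Delta$. The argument of Theorem 2(a) gives $\liminf\mathbb E[n_k(T)]/\ln T\ge1/(2\Delta)$.

For (b), set
$$M=\lfloor N/2\rfloor,\qquad r=\lfloor\tfrac12\log_2M\rfloor,\qquad\beta=\sqrt{\frac{\ln T}{24r}},\qquad\Delta=\frac\beta{16}.$$
The assumptions give $M\ge256T$, $\beta\le1/2$ and $r\le\sqrt T/2$. Choose disjoint sets $J_+$ and $J_-$ of $M$ objectives each. Let $e_i=1$ on $J_+$ and $e_i=-1$ elsewhere.

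We define an instance for each sign $a$ and each $i_0\in J_a$. Arm 1 always returns $1/2$ in every objective. In objective $i$, arm 2 returns
$$\tfrac12+e_i\Delta+\tfrac14\xi b_i.$$
At each play, $\xi\in\{-1,1\}$ is drawn with mean $a\beta$. Independently, the $b_i\in\{0,1\}$ are independent fair bits, except that $b_{i_0}=0$. Objective $i_0$ is noiseless, so $\sigma=0$. Arm 2 has mean $1/2+a\Delta$ in that objective and $1/2+(e_i+2a)\Delta$ in the others. Thus arm 1 has gap $\Delta$ when $a=+1$, and arm 2 has gap $\Delta$ when $a=-1$.

The event $A=\{n_2(T)<r\}$ is determined by the first $r$ draws of $(\xi,\boldsymbol b)$ and the policy's own randomness. Let $P_a$ be the law of these variables when $i_0$ is uniform on $J_a$. Let $Q_a$ be their law when all bits are fair. Then
$$\frac{dP_a}{dQ_a}=\frac{2^r}M\,\#\{i\in J_a:b_i=0\text{ in all }r\text{ draws}\}.$$
Under $Q_a$, this ratio has mean 1 and variance at most $2^r/M\le M^{-1/2}$. Therefore
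$$|P_a[A]-Q_a[A]|\le\tfrac12M^{-1/4}\le\tfrac18T^{-1/4}.$$
Moreover, $\mathrm{KL}(Q_-,Q_+)=r\beta\ln\frac{1+\beta}{1-\beta}\le3r\beta^2=\frac18\ln T$.

If $Q_-[A]<1/2$, then $P_-[A^c]\ge3/8$, and the average regret for $a=-1$ is at least $3r\Delta/8$. Otherwise, Fact 2 gives $Q_+[A]\ge T^{-1/4}/4$, so $P_+[A]\ge T^{-1/4}/8$. The average regret for $a=+1$ is then at least $T^{3/4}\Delta/16$. In both cases, some instance has regret at least $r\Delta/16\ge c\sqrt{\ln N\ln T}$. ∎

The instances of part (b) have $\lambda_k=O(\ln\ln N)$, so Theorem 1 is sharp on this family up to that factor.

Finally, Equation 5 can be smaller than Theorem 1 when $g^\dagger$ is large and some gap is tiny. No algorithm can offer the better of the two bounds on every instance.

**Proposition 1.** *Let $K=3$ and $N=2$. For every $c_0>0$ and all sufficiently large $T$, no policy has regret both at most $c_0$ times the bound of Theorem 1 on all instances, and at most $c_0$ times Equation 5 on all instances with $g^\dagger>0$.*

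*Proof.* Suppose that such a policy exists. Let $\Delta=T^{-1/4}$. Arms 1 and 2 each return $1/2+\xi\sqrt\Delta$ in both objectives, where $\xi$ is a fresh fair sign. Arm 3 returns $0$ in the first objective and a Bernoulli variable of mean $1/2-\Delta$ in the second. Then $\sigma^2\le\Delta=\Delta_3$. The first guarantee gives $\mathbb E[n_3(T)]=O(\Delta^{-1}\ln^{3/2}T)=o(\Delta^{-2})$. One of the other arms, say arm 1, has $\mathbb E[n_1(T)]\ge T/3$.

Now raise the Bernoulli mean to $1/2+\Delta$, and give the sign of arm 1 the mean $-1/(4\sqrt T)$. Then $\kappa\le1/16+o(1)\le1/12$, so Fact 2 gives $\mathbb E'[n_1(T)]\ge T/12$. Arm 1 has gap $\sqrt{\Delta/T}/4$, and the regret is at least $T^{3/8}/48$. But $g^\dagger\ge\Delta$ in this instance, so Equation 5 is $O(T^{1/4}\ln T)$, a contradiction. ∎

## 5 Conclusion

For bounded i.i.d. rewards, Pareto regret can be made to scale with the variance of the least noisy mixture of objectives, without knowing that mixture. Mixture UCB replaces the constant in front of $\ln T/\Delta_k$ in the bound of Pareto UCB1\* by a multiple of this variance. The explicit dependence on $N$ moves to an additive term that grows as $\sqrt{\ln N}$.

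Our lower bound for that term concerns two arms. We do not know whether the factor $\lambda_k$ is needed, or whether the cost must be paid separately for each arm. Unlike Pareto UCB1\*, the algorithm does not draw uniformly from an optimistic Pareto set, and it gives no guarantee of balanced play in the sense of [16].

## References

[1] M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] A. Durand, C. Bordet, and C. Gagné. Improving the Pareto UCB1 algorithm on the multi-objective multi-armed bandit. In *NIPS Workshop on Bayesian Optimization*, 2014.

[4] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *ICML*, 2023.

[5] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

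[6] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

[7] L. Izri, B. Groz, and S. Maniu. UCB-min: Combining bandits under variance heterogeneity. arXiv:2611.12427, 2026.

[8] A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. In *NeurIPS*, 2021.

[9] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[11] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

[12] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[13] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

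[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.
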